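# The Unavoidable Membership Leakage of a Function Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with a large generalization gap is open to membership inference, and a model with a small gap may be open to it too. These facts concern particular algorithms and do not say how much leakage a learning problem forces. We answer that question for every class of bounded real-valued functions. For agnostic learning with absolute loss, excess risk $\alpha$ and $n$ records, the least achievable advantage of the Bayesian attacker is $\sup_{\gamma\gtrsim\alpha}\gamma\,\mathrm{fat}(\gamma)/(n\alpha)$, where $\mathrm{fat}$ is the fat-shattering dimension. This holds up to a factor $\log^2(1/\alpha)$ and a constant in the range of scales. The upper bound withstands a white-box attacker who knows all other records, while the lower bound needs one query to the model. Accuracy is governed by $\gamma^2\mathrm{fat}(\gamma)$ instead, and the mismatch produces three regimes, in which our bounds are sharp up to constants. If $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, the least leakage of a rate-optimal learner is of order $n^{-1/2}$ for $p<1$, of order $n^{p/2-1}$ for $1<p<2$, and bounded away from zero for $p>2$.

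**Keywords:** Membership Inference, Generalization, Fat-Shattering Dimension, Sample Complexity.

## 1. Introduction

A membership inference attack (MIA) decides from a trained model whether a given record was in its training set [1]. Del Grosso, Pichler, Palamidessi and Piantanida [2] measure the leakage of a learning algorithm by the success of the Bayesian attacker, who knows both the algorithm and the data distribution. Extending [3], they show that the generalization gap is a lower bound on this leakage. They also construct an algorithm with an arbitrarily small gap that leaks completely.

That algorithm memorizes its data on purpose, and a sensible learner would solve the same problem with little leakage. Someone who has to train a model therefore needs a different kind of result. Given a hypothesis class, a number of records and a target accuracy, how little can a learner leak? In particular, can leakage always be brought down to the order of the generalization gap?

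We determine this trade-off for all bounded classes. Suppose that a class has $\mathrm{fat}(\gamma)$ degrees of freedom of amplitude $\gamma$. Learning them to excess risk $\alpha$, with attacker advantage at most $\delta$, takes about

$$
\mathrm{fat}(\gamma)\left(\frac{\gamma^2}{\alpha^2}+\frac{\gamma}{\alpha\delta}\right)
$$

records, and the most expensive scale determines the cost of the whole problem. The first term is the classical cost of accuracy. The second is the cost of privacy, and it gives more weight to fine scales. Structure that is too fine to affect the rate of generalization can thus force leakage on every accurate learner.

### 1.1 Summary of Contributions

**1.** *A characterization of unavoidable leakage.* Theorem 1 bounds the sample complexity under a leakage constraint from both sides, for every class. It assumes no convexity, smoothness or private learnability. The same bounds hold for all attackers between a one-query attacker and a white-box attacker who knows the rest of the training set.

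**2.** *A learner with nearly minimal leakage.* Algorithm 1 takes coarse decisions on many records and fine decisions on few (Theorem 2). It works for every Lipschitz loss. A proper version, which also covers arbitrary bounded losses, loses only further logarithmic factors (Theorem 4).

**3.** *A lower bound for every class and every learner.* Theorem 3 shows that a simple black-box attack succeeds against any accurate learner. It applies to each given class, rather than to a specially designed hard problem.

**4.** *Three regimes for generalization and privacy.* For classes of polynomial complexity we find the exact order of the least leakage, with two phase transitions (Corollary 1). For binary classification, the least leakage and the least generalization gap agree up to a constant (Corollary 2).

### 1.2 Related Work

**Connection between Leakage and Generalization:** The Bayesian advantage is the largest generalization gap over all bounded losses, a quantity studied by Alabdulmohsin [4]. Aubinais, Gassiat and Piantanida [5] bound it for overfitting procedures, empirical means and discrete data. These works, like [2, 3], do not minimize leakage over the accurate learners of a class.

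**Tracing:** Fingerprinting arguments show that accurate estimates correlate with their data [6, 7]. Attias et al. [8] and Voitovych et al. [9] construct convex optimization problems in which sample-efficient learners expose a constant fraction of their records. Levi and Dagan [10] turn such attacks into reconstruction. The work [9] also bounds the number of traceable records for classes of VC dimension $d$ by $O(d\log^2 n)$. Our lower bound uses a Dirichlet form of the beta-prior argument of Steinke and Ullman [11]. The additional step is to find a hard instance inside an arbitrary class.

**Differential Privacy and Stability:** Differential privacy limits leakage, but it is unattainable even for thresholds [12]. A general alternative is to give up some records to build a net, and then to select from the net privately [13, 14]. For VC classes this already gives our upper bound up to a logarithm. For classes of polynomial complexity it loses a power of $\alpha$ (Section 4.1). Dagan and Feldman [15] obtain the VC trade-off, up to logarithms, for the stability of a single prediction.

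Multiscale mechanisms for private synthetic data [16, 17] treat Lipschitz functions on a known metric space, and our square-root allocation across scales also appears in [17]. Geometrically shrinking batches are used for private convex optimization in [18].

**Information and Compression:** We use the conditional mutual information of Steinke and Zakynthinou [19] and the idea of chaining information bounds [20, 21]. Hanneke and Wang [22] recently obtained the optimal *evaluated* conditional mutual information for realizable VC learning. Our encoding of functions combines boosting by resampling [23] with the one-inclusion predictor [24], in its version for margins and partial concepts [25, 26]. Boosting was used to compress real-valued learners in [27].

## 2. Preliminaries

Logarithms are natural, and $c,C$ denote positive universal constants that may change between lines. We write $P\psi$ for the mean of $\psi$ under $P$. Data distributions are taken to be discrete, which avoids questions of measurability. No bound depends on their support, and the proofs apply to general distributions whenever the selections in Algorithm 1 are measurable.

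### 2.1 Learning and Inference

Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[0,1]$. The loss $\ell:[0,1]\times\mathcal Y\to[0,1]$ is 1-Lipschitz in its first argument. Predictions outside $[0,1]$ are clipped to $[0,1]$. The *absolute loss* is $\ell(t,y)=|t-y|$ with $\mathcal Y=[0,1]$. For a record $z=(x,y)$ we write $f(z)=f(x)$ and $\ell_f(z)=\ell(f(x),y)$.

A learning algorithm $\mathcal A$ maps a training set $\mathbf Z=(Z_1,\dots,Z_n)\sim P^n$ to random parameters $\theta$, which specify a predictor $f_\theta$. It is *proper* if $f_\theta\in\mathcal F$ always. Its expected generalization gap is
$$\mathcal E_{\mathrm G}(\mathcal A,P)=\mathbb E\Big[P\ell_{f_\theta}-\frac1n\sum_i\ell_{f_\theta}(Z_i)\Big].$$

**Definition 1 (Accurate learner).** $\mathcal A$ is an *$\alpha$-learner* if $\mathbb E[P\ell_{f_\theta}]\le\inf_{f\in\mathcal F}P\ell_f+\alpha$ for every $P$.

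**Definition 2 (Fat-shattering dimension; see [28]).** Points $x_1,\dots,x_v$ are *$\gamma$-shattered* if there are numbers $r_i$ and functions $f_s\in\mathcal F$, $s\in\{\pm1\}^v$, with
$$s_i\,(f_s(x_i)-r_i)\ge\gamma\qquad\text{for all } s,i.$$
The supremum of such $v$ is $\mathrm{fat}(\gamma)$. It is nonincreasing in $\gamma$ and vanishes for $\gamma>1/2$. The shattering is *$\kappa$-tight* if also $|f_s(x_i)-r_i|\le\kappa\gamma$ for all $s,i$.

### 2.2 Attack Model and Assumptions

We use the experiment of [2] with a uniform prior. Let $J$ be uniform on $\{1,\dots,n\}$ and let $Z'\sim P$ be a fresh record. The attacker receives $\theta$ and a target, which is $Z_J$ or $Z'$ with equal probability. By [2, Proposition 1], the best probability of identifying the case is $(1+\Delta_P)/2$, where
$$\Delta_P=\mathrm{TV}\big((\theta,Z_J),(\theta,Z')\big)$$
and $\mathrm{TV}$ is the total variation distance between laws.

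**Definition 3 (Leakage).** The *leakage* of $\mathcal A$ is $\Delta(\mathcal A)=\sup_P\Delta_P$. Its *one-query leakage* and its *informed leakage* are
$$
\begin{aligned}
\Delta^-(\mathcal A)&=\sup_P\ \mathrm{TV}\big((f_\theta(Z_J),Z_J),\,(f_\theta(Z'),Z')\big),\\
\Delta^+(\mathcal A)&=\sup_P\ \frac1n\sum_{i=1}^n\mathrm{TV}\big((\theta,\mathbf Z_{-i},Z_i),\,(\theta,\mathbf Z_{-i},Z')\big),
\end{aligned}
$$
where $\mathbf Z_{-i}$ omits the $i$th record. All three are zero if $n=0$.

By data processing, and because the loss lies in $[0,1]$,
$$|\mathcal E_{\mathrm G}(\mathcal A,P)|\le\Delta^-(\mathcal A)\le\Delta(\mathcal A)\le\Delta^+(\mathcal A).\tag{1}$$

Let $n(\alpha,\delta)$ be the least $n\ge0$ for which some $\alpha$-learner has $\Delta(\mathcal A)\le\delta$. Define $n^-(\alpha,\delta)$ and $n^+(\alpha,\delta)$ in the same way from $\Delta^-$ and $\Delta^+$.

## 3. Main Results

### 3.1 Sample Complexity under a Leakage Constraint

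**Theorem 1 (Cost of membership privacy).** *Let $\mathcal F$ be any class, let the loss be the absolute loss, and let $\alpha,\delta\in(0,1]$. Put*
$$N(\gamma)=\mathrm{fat}(\gamma)\left(\frac{\gamma^2}{\alpha^2}+\frac{\gamma}{\alpha\delta}\right).$$
*Then*
$$
c\sup_{\gamma\ge6\alpha}N(\gamma)\ \le\ n^-(\alpha,\delta)\ \le\ n(\alpha,\delta)\ \le\ n^+(\alpha,\delta)\ \le\ C\left(\int_{\alpha/40}^{1/2}\sqrt{N(\gamma)}\,\frac{d\gamma}{\gamma}\right)^2 .
$$

The upper bound follows from Theorem 2 and the lower bound from Theorem 3. The right side is at most $C\log^2(20/\alpha)\sup_{\gamma\ge\alpha/40}N(\gamma)$. The two sides are related as the bounds of Sudakov and Dudley are, and the logarithm disappears when a single scale dominates each term of $N$.

### 3.2 A Learner with Nearly Minimal Leakage

Define
$$
\mathcal D(\alpha)=\left(\int_{\alpha/40}^{1/2}\sqrt{\mathrm{fat}(\gamma)}\,d\gamma\right)^2,\qquad
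\mathcal L(\alpha)=\left(\int_{\alpha/40}^{1/2}\sqrt{\frac{\mathrm{fat}(\gamma)}{\gamma}}\,d\gamma\right)^2 .
$$

**Theorem 2 (Achievable leakage).** *Let the loss be as in Section 2.1 and let $\alpha\in(0,1]$. For every positive integer $n\ge C\,\mathcal D(\alpha)/\alpha^2$ there is an $\alpha$-learner with*
$$\Delta^+(\mathcal A)\le\frac{C\,\mathcal L(\alpha)}{n\alpha}.$$

Roughly, a decision that carries $H$ nats and depends on $m$ records gives them a total advantage of at most $\sqrt{mH}$. Coarse decisions need many records but few nats. Fine decisions need many nats, but their errors are cheap, so few records suffice. The learner must therefore prevent the large batches from influencing the fine decisions. It does so by discarding its current hypothesis after each stage and keeping only a coarse description of it.

We first construct these descriptions. Let $c_0(x)$ be the midpoint of $\inf_{\mathcal F}f(x)$ and $\sup_{\mathcal F}f(x)$, and set
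$$
b_0=\sup_{f\in\mathcal F,\,x}|f(x)-c_0(x)|,\qquad b_k=(3/4)^kb_0,\qquad d_k=\mathrm{fat}(b_{k-1}/2).
$$
If $b_0>0$, then $1\le d_1\le d_2\le\cdots$. A *message of depth $k$* is a sequence $(M_1,\dots,M_k)$, where $M_j$ is a list of $15d_j(k-j+1)$ elements of $\mathcal X\times\{-1,+1,*\}$.

**Lemma 1 (Short descriptions).** *Let $b_0>0$ and $k\ge0$, and let $d_1,\dots,d_k$ be finite. There is a decoder that turns each message of depth $k$ into functions $c_1,\dots,c_k$ on $\mathcal X$, where $c_j$ depends only on $M_1,\dots,M_j$ and $|c_k-c_j|\le b_j$ for $0\le j\le k$.*

*For each $f\in\mathcal F$ and each finitely supported distribution $\mu$ on $\mathcal X$, there is a random message, called the description of $f$ on $\mu$, with the following properties.*

*(a) $\mathbb E\|c_k-f\|_{L_2(\mu)}^2\le33\,b_k^2$.*

*(b) For every distribution $\nu\ge\mu/2$ and every $j\le k$, the probability mass function of $(M_1,\dots,M_j)$ is at most*
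$$\exp\Big(42\sum_{i\le j}d_i(k-i+1)^2\Big)$$
*times that of independent entries drawn from $\nu\otimes\mathrm{Unif}\{-1,+1,*\}$.*

The proof is in Appendix A. The bound in (b) does not depend on the size of the support of $\mu$.

The next standard lemma will control both leakage and generalization.

**Lemma 2 (Information about one bit).** *Let $U$ be a uniform bit independent of $\mathbf Z$, and let $\xi$ be any random variable. Let $p_u$ be the law of $(\mathbf Z,\xi)$ given $U=u$, and put $h=\|\sqrt{p_1}-\sqrt{p_0}\|_2$. Then $h^2\le4I(U;\xi\mid\mathbf Z)$ and $\mathrm{TV}(p_0,p_1)\le h$. Moreover, if $|\psi|\le\tau$, then*
$$|p_1\psi-p_0\psi|\le2h\sqrt{p_0\psi^2}+\tau h^2.\tag{2}$$

*Proof.* With $p=(p_0+p_1)/2$, the information equals $\frac12D_{\rm KL}(p_0\|p)+\frac12D_{\rm KL}(p_1\|p)$. Each divergence is at least $\|\sqrt{p_u}-\sqrt p\|_2^2$, so the triangle inequality gives the first claim. By Cauchy–Schwarz,
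$$|p_1\psi-p_0\psi|\le h\,\|\psi(\sqrt{p_0}+\sqrt{p_1})\|_2 .$$
Taking $|\psi|\le1/2$ gives the second claim. Writing $\sqrt{p_0}+\sqrt{p_1}=2\sqrt{p_0}+(\sqrt{p_1}-\sqrt{p_0})$ gives (2). ∎

Fix a depth $K\ge1$ with $d_K<\infty$ and batch sizes $n/2\ge m_1\ge\dots\ge m_K\ge1$. Put
$$H_k=47\sum_{j\le k}d_j(k-j+1)^3,\qquad \tau_k=\tfrac72\,b_k\sqrt{m_k/H_k}.$$

**Algorithm 1.**

1. Arrange the first $2m_1$ records in pairs $(Z_i^0,Z_i^1)$ and draw independent uniform bits $U_i$. Call $V_i=Z_i^{U_i}$ the *active* record and $V_i'=Z_i^{1-U_i}$ the *spare* record. Let $P_k$ be the empirical distribution of $V_1,\dots,V_{m_k}$.
2. Set $g_0=c_0$ and $\rho_0=1$. For $k=1,\dots,K$:
   - Choose $f_k$ to minimize $P_k\ell_f$, to within $b_K/K$, over
   $$\{f\in\mathcal F:\ P_k(f-g_{k-1})^2\le\rho_{k-1}b_{k-1}^2\}.$$
   Use a fixed rule that depends only on $(P_k,g_{k-1},\rho_{k-1})$.
   - Draw a depth-$k$ description $M^{(k)}$ of $f_k$ on the input marginal of $P_k$. Let $g_k$ be its last decoded function.
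   - If $k<K$, set $\rho_k=1+\lfloor P_{k+1}(f_k-g_k)^2/b_k^2\rfloor$. If $k=K$, set $\rho_k=1$.
3. Release $\theta=(M^{(k)},\rho_k)_{k\le K}$. The predictor is $G_K$, where $G_0=g_0$ and $G_k-G_{k-1}$ is $g_k-g_{k-1}$ truncated to $[-\tau_k,\tau_k]$.

The first minimization is over all of $\mathcal F$. The definition of $\rho_k$ makes $f_k$ feasible at stage $k+1$.

**Proposition 1 (Risk and leakage of Algorithm 1).** *For every $P$,*
$$
\mathbb E[P\ell_{G_K}]-\inf_{\mathcal F}P\ell_f\le7b_K+84\sum_{k=1}^Kb_k\sqrt{\frac{H_k}{m_k}},
\qquad
\Delta^+(\mathcal A)\le\frac4n\sum_{k=1}^K\sqrt{m_kH_k}.
$$

*Proof.* The active and spare records are i.i.d. and jointly independent of $U=(U_i)$. Step 2 reads only active records.

**Symmetry.** The conditional law of $(f_j,g_j)_{j\le k}$ given the data depends only on $P_1,\dots,P_k$. These do not change when $V_1,\dots,V_{m_k}$ are permuted. Hence every bounded function $\psi$ determined by $(f_j,g_j)_{j\le k}$ satisfies
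$$\mathbb E\psi(V_i)=\mathbb E\psi(V_1)\qquad(i\le m_k).\tag{3}$$
In particular, $\mathbb EP_k\psi=\mathbb EP_{k+1}\psi$ for $k<K$.

Lemma 1(a) now gives $\mathbb E(f_k-g_k)^2(V_1)\le33b_k^2$ and $\mathbb E\rho_k\le34$. Together with the constraint on $f_k$, this yields
$$\mathbb E(g_k-g_{k-1})^2(V_1)\le\big(\sqrt{33}\,b_k+\sqrt{34}\,b_{k-1}\big)^2\le(14b_k)^2.\tag{4}$$
Since $f_k$ is feasible at stage $k+1$, (3) also gives $\mathbb E\ell_{f_{k+1}}(V_1)\le\mathbb E\ell_{f_k}(V_1)+b_K/K$. The first stage is unconstrained, so
$$\mathbb E\ell_{f_K}(V_1)\le\inf_{\mathcal F}P\ell_f+b_K.\tag{5}$$

**Stored information.** Let $\theta_k=(M^{(j)},\rho_j)_{j\le k}$. Let $\nu_k$ be the empirical distribution of all $2m_k$ inputs in the first $m_k$ pairs. It depends only on $\mathbf Z$, and it is at least half the input marginal of $P_k$.

Mutual information is at most the expected divergence from any reference law. Lemma 1(b), with $\nu=\nu_k$, therefore gives
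$$I(U;M^{(k)}\mid\mathbf Z,\theta_{k-1})\le42\sum_{j\le k}d_j(k-j+1)^2.$$
The positive integer $\rho_k$ has mean at most $34$, so its entropy is at most $\log(34e)<5$. By the chain rule,
$$I(U;\theta_k\mid\mathbf Z)\le H_k.\tag{6}$$

**Leakage.** Put $m_{K+1}=0$ and $R_k=\{m_{k+1}+1,\dots,m_k\}$. The stages after $k$ use only $\theta_k$, the first $m_{k+1}$ active records and fresh randomness. The bits are independent given $\mathbf Z$. Superadditivity of information and data processing thus give
$$
\sum_{i\in R_k}I(U_i;\theta\mid\mathbf Z)\le I(U_{R_k};\theta\mid\mathbf Z)\le I(U_{R_k};\theta_k\mid\mathbf Z,U_1,\dots,U_{m_{k+1}})\le H_k.\tag{7}
$$

Fix $i$, and let $p_0,p_1,h_i$ be given by Lemma 2 for $U_i$ and $\xi=\theta$. The law of $(\mathbf Z,\theta)$ is $p=(p_0+p_1)/2$. Let $\mathsf R$ be the operation that replaces $Z_i^0$ by a fresh record and leaves $\theta$ unchanged. An informed attack on $Z_i^0$ must distinguish $p$ from $\mathsf Rp$. When $U_i=1$ this record is never read, so $\mathsf Rp_1=p_1$. Hence
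$$\mathrm{TV}(p,\mathsf Rp)\le2\,\mathrm{TV}(p,p_1)=\mathrm{TV}(p_0,p_1)\le h_i.$$
The same bound holds for $Z_i^1$, and unpaired records contribute nothing. By (7), $\sum_{i\in R_k}h_i^2\le4H_k$. Cauchy–Schwarz gives the stated bound on $\Delta^+$.

**Excess risk.** Let $\psi_k=\ell_{G_k}-\ell_{G_{k-1}}$. It is determined by $\theta_k$ and satisfies $|\psi_k|\le\min\{\tau_k,|g_k-g_{k-1}|\}$. By (6), some $i\le m_k$ has $I(U_i;\theta_k\mid\mathbf Z)\le H_k/m_k$.

Apply (2) to $\psi_k(Z_i^0)$. This record is active when $U_i=0$ and independent of $\theta_k$ when $U_i=1$. With (3) and (4) we obtain
$$
\mathbb E[P\psi_k]-\mathbb E\psi_k(V_1)\le56\,b_k\sqrt{\frac{H_k}{m_k}}+4\tau_k\frac{H_k}{m_k}=70\,b_k\sqrt{\frac{H_k}{m_k}}.
$$
Since $G_0$ is deterministic, the sum of these terms bounds $\mathbb E[P\ell_{G_K}]-\mathbb E\ell_{G_K}(V_1)$.

Finally,
$$|G_K-g_K|\le\sum_k\big(|g_k-g_{k-1}|-\tau_k\big)_+,\tag{8}$$
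and $(|u|-\tau)_+\le u^2/(4\tau)$. Thus (4) gives
$$\mathbb E|G_K-f_K|(V_1)\le6b_K+14\sum_kb_k\sqrt{H_k/m_k}.$$
The Lipschitz property and (5) complete the proof. ∎

*Proof of Theorem 2.* If $b_0\le\alpha$, output $c_0$, which needs no data. Otherwise let $K$ be the least index with $b_K\le\alpha/14$, so that $b_K>3\alpha/56$. Put
$$
\varepsilon=\frac{\alpha}{336},\qquad A=\sum_{k=1}^Kb_k\sqrt{H_k},\qquad B=\sum_{k=1}^K\sqrt{b_kH_k},\qquad
m_k=\left\lceil\frac{\min\{A^2,\,B^2b_k\}}{\varepsilon^2}\right\rceil .
$$
These batch sizes are nonincreasing. The fraction inside the ceiling is at least $1$, because $b_k\ge\varepsilon$ and $H_k\ge1$. Hence $m_1\le2A^2/\varepsilon^2$, and
$$
\sum_kb_k\sqrt{\frac{H_k}{m_k}}\le\varepsilon\sum_k\Big(\frac{b_k\sqrt{H_k}}{A}+\frac{\sqrt{b_kH_k}}{B}\Big)=2\varepsilon,
\qquad
\sum_k\sqrt{m_kH_k}\le\frac{\sqrt2\,B^2}{\varepsilon}.\tag{9}
$$
By Proposition 1, the excess risk is at most $\alpha$ and $\Delta^+\le CB^2/(n\alpha)$.

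It remains to bound $A$ and $B$. Use $\sqrt{H_k}\le7\sum_{j\le k}\sqrt{d_j}\,(k-j+1)^{3/2}$ and sum over $k$ first. The geometric decay of $b_k$ gives
$$A\le C\sum_{j\le K}b_j\sqrt{d_j},\qquad B\le C\sum_{j\le K}\sqrt{b_jd_j}.$$
On the interval $[b_j/2,b_{j-1}/2]\subset[\alpha/40,1/2]$ we have $\mathrm{fat}(\gamma)\ge d_j$. Comparing sums with integrals gives $A^2\le C\mathcal D(\alpha)$ and $B^2\le C\mathcal L(\alpha)$. ∎

### 3.3 Accuracy and Success of the Attacker

**Theorem 3 (Unavoidable leakage).** *Let $\mathcal A$ be an $\alpha$-learner for $\mathcal F$ under the absolute loss, using $n$ records. For every $\gamma\ge6\alpha$ with $\mathrm{fat}(\gamma)\ge1$,*
$$n\ge c\,\frac{\gamma^2\,\mathrm{fat}(\gamma)}{\alpha^2}\qquad\text{and}\qquad\Delta^-(\mathcal A)\ge c\,\frac{\gamma\,\mathrm{fat}(\gamma)}{n\alpha}.$$

A shattered set alone is not a hard instance. The shattering functions may overshoot their margins widely, and a trivial predictor then beats all of them when the labels are $r_i\pm\gamma$. The next lemma, proved in Appendix B, removes this obstacle at constant cost.

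**Lemma 3 (Tight shattering).** *There is a universal constant $\kappa$ with the following property. If $1\le\mathrm{fat}(\gamma_0)<\infty$, then for some $\gamma\ge\gamma_0$ there is a $\kappa$-tight $\gamma$-shattering of $v$ points with $v\gamma\ge\gamma_0\,\mathrm{fat}(\gamma_0)/20$.*

*Proof of Theorem 3.* We show that any $\kappa$-tight $\gamma$-shattering of $v\ge1$ points, with $\gamma\ge6\alpha$, implies
$$n\ge\frac{v\gamma^2}{324\,\kappa^2\alpha^2},\qquad\Delta^-(\mathcal A)\ge\frac{v\gamma}{36\,\kappa\,n\alpha}.\tag{10}$$
This suffices. Every $\gamma$-shattering is $(1/\gamma)$-tight, so the first inequality shows that $\mathrm{fat}(6\alpha)$ is finite. Lemma 3 and (10) then give the theorem.

**The prior.** Let $y_i^+=\min\{1,r_i+\kappa\gamma\}$ and $y_i^-=\max\{0,r_i-\kappa\gamma\}$. Draw $P$ from the Dirichlet distribution on the $2v$ records $(x_i,y_i^\pm)$, with all parameters equal to $\beta=(\gamma/6\alpha)^2\ge1$. Put
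$$\Lambda=2v\beta,\qquad q_i=P(x_i,y_i^+)-P(x_i,y_i^-).$$
Then $q_i=w_i\zeta_i$, where $w_i$ is the mass of $x_i$, and $\zeta_i$ is independent of $w_i$ with density proportional to $(1-\zeta^2)^{\beta-1}$ on $[-1,1]$. We have $\mathbb E\zeta_i^2=1/(2\beta+1)$ and $\mathbb E\zeta_i^4\le3(\mathbb E\zeta_i^2)^2$. By Hölder's inequality,
$$\mathbb E\sum_i|q_i|=\mathbb E|\zeta_1|\ge\frac{1}{\sqrt{3(2\beta+1)}}\ge\frac{2\alpha}{\gamma}.$$

**The score.** Let $t_i$ be $f_\theta(x_i)$ clipped to $[y_i^-,y_i^+]$, and define
$$\phi_\theta(x_i,y_i^\pm)=\pm(t_i-r_i).$$
Then $|\phi_\theta|\le\kappa\gamma$. Clipping does not increase the risk. On $[y_i^-,y_i^+]$ the risk is affine in the prediction at $x_i$, with slope $-q_i$. By tightness, every $f_s(x_i)$ lies in this interval.

Comparing with $f_s$, where $s_i=\operatorname{sign}q_i$, shows that the excess risk of $f_\theta$ is at least $\gamma\sum_i|q_i|-P\phi_\theta$. Averaging over the prior gives
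$$\mathbb E[P\phi_\theta]\ge\alpha.\tag{11}$$

Let $\widehat P$ be the empirical distribution of $\mathbf Z$. The posterior mean of $P$ given $(\mathbf Z,\theta)$ is $(n\widehat P+\Lambda\,\mathrm{Unif})/(n+\Lambda)$, and $\phi_\theta$ has mean zero under $\mathrm{Unif}$. Therefore
$$(n+\Lambda)\,\mathbb E[P\phi_\theta]=\mathbb E\sum_{l=1}^n\phi_\theta(Z_l).\tag{12}$$

**Sample size.** Let $D_i$ be the number of training records equal to $(x_i,y_i^+)$ minus the number equal to $(x_i,y_i^-)$. The Dirichlet-multinomial variance formula gives $\mathbb ED_i^2=\frac nv\cdot\frac{n+\Lambda}{1+\Lambda}$. By (11) and (12),
$$\alpha\le\frac{\kappa\gamma}{n+\Lambda}\sum_i\mathbb E|D_i|\le\frac{\kappa\gamma\sqrt{nv}}{\Lambda}.$$
This is the first inequality in (10).

**The attack.** By (11) and (12),
$$\mathbb E[\widehat P\phi_\theta-P\phi_\theta]\ge\frac{\Lambda\alpha}{n}=\frac{v\gamma^2}{18\,n\alpha}.\tag{13}$$
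The same inequality therefore holds for some fixed $P$. On target $z$, the attacker answers "member" with probability $\frac12+\phi_\theta(z)/(2\kappa\gamma)$. This takes one query and no knowledge of $P$. Its advantage is the left side of (13) divided by $2\kappa\gamma$, which proves the second inequality in (10). ∎

### 3.4 Proper Learners and General Losses

The predictor $G_K$ need not belong to $\mathcal F$. At a polylogarithmic cost, one can release $f_K$ instead.

**Theorem 4 (Proper learning).** *Let the loss be as in Section 2.1 and let $\alpha\in(0,1]$. Put $\lambda=\log(e/\alpha)$ and $\Gamma=\sup_{\gamma\ge\alpha/40}\gamma\,\mathrm{fat}(\gamma)$. For every positive integer $n\ge C(\mathcal D(\alpha)/\alpha^2+\Gamma\lambda^5/\alpha)$ there is a proper $C\alpha$-learner with*
$$\Delta^+(\mathcal A)\le\frac{C\,\Gamma\lambda^6}{n\alpha}.$$

The proof is in Appendix C. The theorem covers any learning problem with a loss $\varrho(\theta,z)\in[0,1]$, supervised or not. Take the records as inputs, take $\mathcal F=\{\varrho(\theta,\cdot)\}$, and put $\ell(t,y)=t$.

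## 4. Examples

### 4.1 Nonparametric Regression

**Corollary 1 (Three regimes).** *Suppose that $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$, where $p>0$ and $p\notin\{1,2\}$. Under the absolute loss, for all small $\alpha$ and all $\delta\in(0,1]$,*
$$n(\alpha,\delta)\asymp\alpha^{-\max\{2,p\}}+\frac{\alpha^{-\max\{1,p\}}}{\delta}.$$
*Among learners whose excess risk is within a fixed, sufficiently large factor of the optimum, the least leakage has the following order.*

| Complexity | Optimal excess risk | Least leakage |
|---|---|---|
| $0<p<1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1<p<2$ | $n^{-1/2}$ | $n^{p/2-1}$ |
| $p>2$ | $n^{-1/p}$ | $1$ |

*The same holds for $\Delta^-$ and $\Delta^+$. Constants depend on the class and on the fixed factor.*

*Proof.* Both $\mathcal D(\alpha)$ and $\sup_{\gamma\ge6\alpha}\gamma^2\mathrm{fat}(\gamma)$ are of order $\alpha^{-(p-2)_+}$. Both $\mathcal L(\alpha)$ and $\sup_{\gamma\ge6\alpha}\gamma\,\mathrm{fat}(\gamma)$ are of order $\alpha^{-(p-1)_+}$. Apply Theorems 2 and 3. ∎

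For $p<2$, every proper learner has generalization gap $O(n^{-1/2})$, by Dudley's bound and the entropy estimate of [29]. The gap therefore cannot distinguish the first two rows, although their leakage differs by a power of $n$. This separation holds for every rate-optimal algorithm, whereas the counterexample in [2] concerns one algorithm.

A Hölder ball of smoothness $s$ on $[0,1]^q$ has $p=q/s$. The upper bound on its fat-shattering dimension follows from [30], and the lower bound from disjoint bumps. In dimension three, smoothness $4$, $2$ and $1$ give least leakage of order $n^{-1/2}$, $n^{-1/4}$ and $1$, respectively.

For comparison, the general tools of Section 1.2 give the following privacy terms for $0<p<2$, up to logarithms:

- Private selection from one net gives $\alpha^{-1-p}/\delta$.
- Training on a subsample gives $\alpha^{-2}/\delta$.
- Compressing the model trained on a subsample and applying [19] gives $\alpha^{-1-p/2}/\delta$.

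Theorem 2 improves on each by a power of $\alpha$ throughout this range.

### 4.2 Binary Classification

**Corollary 2 (Leakage and generalization gap coincide).** *Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. Let $\alpha\le1/12$ and $n\ge Cd/\alpha^2$. With infima over the $\alpha$-learners for the 0–1 loss,*
$$\frac{d}{72\,n\alpha}\le\inf_{\mathcal A}\sup_P\mathcal E_{\mathrm G}(\mathcal A,P)\le\inf_{\mathcal A}\Delta^+(\mathcal A)\le\frac{Cd}{n\alpha}.$$

*Proof.* Here $\mathrm{fat}(\gamma)=d$ for $0<\gamma\le1/2$, so $\mathcal D(\alpha),\mathcal L(\alpha)\le2d$. Apply Theorem 2 with the absolute loss and threshold the predictor at an independent uniform level. For binary labels this preserves the expected risk and adds no leakage. The middle inequality is (1).

For the first inequality, use (13) with $v=d$, $\gamma=r_i=1/2$ and $\kappa=1$. The labels are then binary and the loss equals $1/2-\phi_\theta$. ∎

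Thus, for classification, the inequality of [2, 3] between gap and leakage can be reversed once both sides are optimized over learners. At the optimal excess risk $\sqrt{d/n}$, the least leakage is also of order $\sqrt{d/n}$.

## 5. Summary and Concluding Remarks

The leakage that a class forces on its accurate learners is governed by $\gamma\,\mathrm{fat}(\gamma)$, while their accuracy is governed by $\gamma^2\mathrm{fat}(\gamma)$. For VC classes and sufficiently smooth regression classes, leakage can be reduced to the order of the statistical error. For richer classes it cannot, even when generalization proceeds at the parametric rate. At the precision of these bounds, access to the parameters and to all other records gives the attacker no more than a single query does.

The results have several limits. A factor $\log^2(1/\alpha)$ remains when many scales contribute equally, as they do at $p=1$. The lower bound is proved for the absolute and 0–1 losses, and strongly convex losses may allow less leakage. Algorithm 1 is not computationally efficient in general. Finally, leakage is averaged over the target record, as in [2], so a small fraction of the records may be fully exposed. Our guarantees do not replace differential privacy where every record needs protection.

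## Appendix A. Proof of Lemma 1

### A.1 A Weak Predictor

We use the following result of [24]. Let $W$ be finite and let $\mathcal B\subseteq\{\pm1\}^W$ have VC dimension at most $d$. Join two elements of $\mathcal B$ when they differ in exactly one coordinate. This graph has an orientation in which all out-degrees are at most $d$.

Let $\mathcal H$ be a class of maps $\mathcal X\to\{-1,+1,*\}$ such that no set of $d+1$ points receives all $\pm1$ patterns. A prediction $a\in\{\pm1\}$ *errs* for $h$ at $x$ if $h(x)=-a$. For each finite $W$, let $\mathcal B_W$ consist of the restrictions $h|_W$, $h\in\mathcal H$, that avoid $*$. Fix an orientation of its graph as above.

Given a list of labelled points and a query $x$, first delete the entries labelled $*$. If $x$ remains in the list, return its first label. Otherwise let $W$ consist of $x$ and the remaining points, and proceed as follows:

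- If exactly one element of $\mathcal B_W$ agrees with the list, return its value at $x$.
- If two agree, return the value at $x$ of the head of the edge joining them.
- If none agrees, return $+1$.

Take $s+1$ points labelled by some $h\in\mathcal H$, and predict each from the others. An error at $x$ requires that $h(x)\ne*$ and that $x$ occurs only once. In that case $W$ is the set of all the points not labelled $*$, and the edge in direction $x$ leaves $h|_W$. So there are at most $d$ errors. By exchangeability, the predictor trained on $s$ i.i.d. points errs at a fresh point with probability at most $d/(s+1)$.

### A.2 Proof

The message describes a binary search with overlapping intervals. Suppose $c_{j-1}$ has been decoded. For $f\in\mathcal F$, define
$$
h_f(x)=\begin{cases}\operatorname{sign}\big(f(x)-c_{j-1}(x)\big)&\text{if }|f(x)-c_{j-1}(x)|\ge b_{j-1}/2,\\ *&\text{otherwise.}\end{cases}
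$$
The class $\{h_f:f\in\mathcal F\}$ is known to the decoder and satisfies the assumption of A.1 with $d=d_j$.

Put $r=k-j+1$. The decoder splits $M_j$ into $r$ blocks of $15d_j$ entries and trains the weak predictor on each. Let $a_j:\mathcal X\to\{\pm1\}$ be their majority vote, with ties resolved as $+1$. The decoder sets
$$c_j=c_{j-1}+a_j\,b_{j-1}/4.$$
At each point the intervals $[c_j-b_j,c_j+b_j]$ are nested. Hence $|c_k-c_j|\le b_j$.

The encoder produces the blocks in order. Let $w_t(x)=16^{e_t(x)}$, where $e_t(x)$ counts the predictors from blocks $1,\dots,t-1$ of $M_j$ that err for $h_f$ at $x$. Block $t$ consists of independent pairs $(x,h_f(x))$, with $x$ drawn from $\mu_t=w_t\mu/\mu(w_t)$.

**Accuracy.** By A.1,
$$\mathbb E[\mu(w_{t+1})\mid\text{past}]\le\mu(w_t)\Big(1+\frac{15d_j}{15d_j+1}\Big)\le2\mu(w_t).$$
Wherever $a_j$ errs, $w_{r+1}\ge4^r$. The expected $\mu$-measure of its error set is therefore at most $2^{-r}$.

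If $|f(x)-c_{j-1}(x)|\le b_{j-1}$ and $a_j$ does not err at $x$, then $|f(x)-c_j(x)|\le b_j$. So $|f(x)-c_k(x)|\le b_k$ if no level errs at $x$. If the first error occurs at level $j$, nestedness gives
$$|f(x)-c_k(x)|\le2b_{j-1}=2(4/3)^{k-j+1}b_k.$$
Consequently,
$$\mathbb E\|c_k-f\|^2_{L_2(\mu)}\le b_k^2\Big(1+4\sum_{r\ge1}(8/9)^r\Big)=33b_k^2.$$

**Information.** Since $1\le w_t\le16^{t-1}$, we have $\mu_t\le16^{t-1}\mu\le16^t\nu/3$. Given the past, each entry of block $t$ thus has likelihood ratio at most $16^t$ with respect to $\nu\otimes\mathrm{Unif}\{-1,+1,*\}$. Level $j$ contributes at most
$$15d_j\sum_{t\le r}t\log16\le42\,d_jr^2$$
to the log-likelihood ratio. This proves (b). ∎

## Appendix B. Proof of Lemma 3

Choose $\gamma\ge\gamma_0$ with $\gamma\,\mathrm{fat}(\gamma)\ge\frac12\sup_{t\ge\gamma_0}t\,\mathrm{fat}(t)$, and put $D=\mathrm{fat}(\gamma)$. Then
$$\mathrm{fat}(t)\le2\gamma D/t\qquad(t\ge\gamma).\tag{14}$$
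It suffices to find a tight shattering of at least $D/10$ points, at a scale at least $\gamma$.

If $D<10$, take one shattered point and two functions whose values there differ by $2\gamma'\ge2\gamma$. Their midpoint gives a 1-tight $\gamma'$-shattering.

Now let $D\ge10$. Fix a $\gamma$-shattering $(x_i,r_i,f_s)$ of $D$ points, and let $\mu$ be uniform on these points. Put $\kappa_0=3\cdot10^5$. Let $k$ be the largest index with $b_k\ge\kappa_0\gamma$, or $k=0$ if there is none. In both cases $b_k\le\frac43\kappa_0\gamma$.

By (14), $d_j\le(4D/\kappa_0)(3/4)^{k-j+1}$ for $1\le j\le k$. Since $\sum_{r\ge1}r^2(3/4)^r=84$, the exponent in Lemma 1(b) is at most
$$42\cdot4\cdot84\,D/\kappa_0<0.1\,D\log2 .$$

For each $s$, the depth-$k$ description of $f_s$ on $\mu$ satisfies $\|c_k-f_s\|^2_{L_2(\mu)}\le66b_k^2$ with probability at least $1/2$. Under the reference law of Lemma 1(b) with $\nu=\mu$, this event has probability at least $2^{-0.1D-1}$. The reference law does not depend on $s$. By averaging, a single function $g$ satisfies
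$$\|g-f_s\|^2_{L_2(\mu)}\le66b_k^2$$
for at least $2^{0.9D-1}$ patterns $s$.

For each such $s$, fewer than $D/100$ points have $|f_s-g|>82b_k$. There are at most $(100e)^{D/100}\le2^{0.081D}$ possible sets of such points. Keep the patterns that share the most frequent set, and delete the points of that set. The deletion merges at most $2^{0.01D}$ patterns into one. At least $2^{0.809D-1}\ge2^{0.7D}$ distinct patterns remain.

Since $\sum_{i\le D/10}\binom Di\le(10e)^{D/10}<2^{0.5D}$, the Sauer–Shelah lemma gives more than $D/10$ remaining points on which the kept patterns take all sign combinations. At each of these points, all kept functions lie within $82b_k$ of $g$, and $r_i$ lies between two of their values. Hence
$$|f_s(x_i)-r_i|\le164\,b_k\le219\,\kappa_0\gamma,$$
and $\kappa=219\kappa_0$ suffices. ∎

## Appendix C. Proof of Theorem 4

If $b_0\le\alpha$, output any fixed member of $\mathcal F$. Otherwise take $K$ and the batch sizes from the proof of Theorem 2. Then $K\le C\lambda$, $d_j\le2\Gamma/b_j$ and $H_K\le CK^4\Gamma/\alpha$.

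Replace each $m_k$ by $\max\{m_k,m_*\}$, where $m_*=\lceil C_1K^5\Gamma/\alpha\rceil$ and $C_1$ is large enough that $m_*\ge4H_K$. This preserves the first inequality in (9) and ensures that $\tau_k\ge5b_K$. Run Algorithm 1 and release $f_K$.

**Leakage.** The function $f_K$ is determined by $\theta_{K-1}$ and $P_K$. Hence (7) holds for $k<K$ with $(\theta,f_K)$ in place of $\theta$. Each record in the first $m_K$ pairs contributes at most $1$. The original value of $m_K$ is at most $CB^2/\alpha$, and $B^2\le C\Gamma\lambda^2$. Thus
$$n\Delta^+\le4\sum_{k<K}\sqrt{m_kH_k}+2m_K\le C\big(B^2/\alpha+Km_*\big)\le C\Gamma\lambda^6/\alpha.$$

**Excess risk.** Choose one of the first $m_K$ pairs uniformly at random. Let $V$ be its active record and $V'$ its spare record. The record $V'$ is independent of $(f_K,G_K)$, and $G_K$ has expected excess risk at most $\alpha$. It is therefore enough to prove
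$$\mathbb E|f_K-G_K|(V')\le C\alpha.$$

For the analysis only, draw a depth-$K$ description of $f_K$ on $\nu_K$, the empirical distribution of both active and spare inputs in these pairs. Let $g_{K+1}$ be its last decoded function. By Lemma 1(a),
$$\mathbb E|g_{K+1}-f_K|(V)+\mathbb E|g_{K+1}-f_K|(V')\le12b_K.\tag{15}$$
All the functions $g_k$ are generated from the active and spare records, and these records are independent of $U$.

Fix $1\le k\le K+1$ and let $u=g_k-g_{k-1}$. For $1\le j\le K$, let $u_j$ be the difference of the level-$j$ functions decoded from the two messages. For a message of depth less than $j$, use its last function; $g_0$ has the empty message. Then $|u-u_j|\le2b_j$.

Given $(\mathbf Z,U)$, Lemma 1(b) bounds the joint mass function of the two message prefixes by $\exp(84K^3d_j)$ times one that depends only on $\mathbf Z$. Hence
$$I(U;u_j\mid\mathbf Z)\le84K^3d_j.$$
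For an event $E$, (2) implies $p_1(E)\le2p_0(E)+2h^2$. Apply this to $E=\{|u_j(Z_i^0)|>3b_j\}$ and average over $i\le m_K$. This gives
$$\Pr\{|u(V')|>5b_j\}\le2\Pr\{|u(V)|>b_j\}+\frac{CK^3\Gamma}{b_jm_*}.$$

If $5b_j\le t<5b_{j-1}$, then $b_j>t/7$. Also $|u|\le2b_0$ everywhere. Integrating the tail over $t\ge\tau$, for any $\tau\ge5b_K$, yields
$$\mathbb E\big(|u(V')|-\tau\big)_+\le14\,\mathbb E\big(|u(V)|-\tau/7\big)_++\frac{CK^4\Gamma}{m_*}.\tag{16}$$

For $k\le K$, take $\tau=\tau_k$. By (3) and (4), the first term on the right is at most $Cb_k\sqrt{H_k/m_k}$. Summing over $k$ and using (8) and (9) gives $\mathbb E|G_K-g_K|(V')\le C\alpha$.

For $k=K+1$, take $\tau=5b_K$. By (15) and Lemma 1(a), $\mathbb E|u(V)|\le18b_K$. So (16) gives $\mathbb E|g_{K+1}-g_K|(V')\le C\alpha$. These two bounds and (15) complete the proof. ∎
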